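# Certificates Shorter than Strategies: a Cube-Root Law for Algebraic Verification of Wide Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A search-based proof of the value of a game tree with branching factor $b$ and depth $d$ contains a complete strategy, and hence about $b^{d/2}$ leaves. We show that a proof can be exponentially shorter, and exponentially faster to check, if the verifier may toss coins and the payoff is given by small Boolean formulas in the moves. The proof is a single file whose soundness needs no cryptographic assumption. Up to polynomial factors, the value has a certificate of length and checking time $b^{\alpha d}$, where $\alpha\le 3/8$ for every $b\ge2$ and $\alpha\to1/3$ as $b\to\infty$. A complete semi-strong solution can be checked in time essentially linear in its size from a certificate of length $b^{\gamma d}$, where $\gamma\le1/3$ and $\gamma\to1/4$. Both limits are optimal among verifiers that access the payoff table through linear queries, a class that includes ours. For such a verifier, fixed $b$ and large $d$, the certificate length $h$ and query cost $v$ satisfy $h^2v\ge(b/10^6)^d$. Our construction matches this trade-off up to a factor $(\log b)^{O(d)}$. The results are asymptotic and concern uniform trees.

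## 1 Introduction

Solving a game and convincing a third party of the result are separate tasks. A solution may give the initial value, a strategy that secures it, or optimal play from every position (Allis 1994). The customary evidence for it is a search tree. With branching factor $b$ and depth $d$, even a perfectly ordered search needs about $b^{d/2}$ leaves to establish the initial value (Knuth and Moore 1975).

Takizawa (2026) introduced *semi-strong* solutions, which give exact values and canonical moves wherever an arbitrary opponent can lead an optimal player. He separates the *solution artifact*, which is used for play, from the *proof certificate*, which lets others check it. Under ideal ordering the artifact has $\Theta(b^{d/2})$ nodes and the supporting search has $O(d\,b^{d/2})$. In his solution of $6\times6$ Othello, the certificate holds about 440 times as many positions as the artifact. He names more compact certificates as a direction for further work.

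We ask how small a certificate can be, and how cheaply it can be checked. The square root looks like a floor, since a game is normally shown to be won by exhibiting a winning strategy. We show that randomized algebraic checking goes below this floor when the payoff has small formulas. For wide trees, we also determine how far such checking can go.

**An Informal Size Comparison.** In Table 1, an entry $x$ stands for $b^{xd}$ times a polynomial in $b$, $d$ and the formula size. The last column is optimal for the linear verifiers defined in Section 2.3.

*Table 1. Exponents for certifying a uniform game tree whose payoff is given by formulas.*

| Quantity | Search tree | This paper, every $b\ge2$ | This paper, $b\to\infty$ |
|---|---|---|---|
| Initial value: certificate length plus checking time | $1/2$ | at most $3/8$ | $1/3$ |
| Semi-strong artifact: certificate length, with checking time about $b^{d/2}$ | $1/2$ | at most $1/3$ | $1/4$ |

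The cube root has a short explanation. The certificate spells out a strategy until $\ell$ moves remain, which leaves about $b^{(d-\ell)/2}$ endgames. We show that, in a wide tree, all these endgames can be checked together for little more than the cost of listing them and searching one of them exhaustively. That search costs $b^\ell$, and the two costs balance at $\ell=d/3$. Conversely, a certificate much shorter than the number of endgames says almost nothing about a typical one, so the verifier must pay for at least one search.

**Contributions.** We construct certificates for initial values, opening books and complete semi-strong artifacts of formula games, with a trade-off between length and checking time (Theorem 4). We then prove a lower bound for linear verifiers that matches the trade-off in the exponent as $b\to\infty$ (Theorem 9). The lower bound holds even when the whole artifact is supplied free of charge.

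## 2 Preliminaries and Definitions

### 2.1 Game Model and Game-Theoretic Value

Fix $b\ge2$ and $d\ge1$, and write $[b]=\{1,\dots,b\}$. A *position* is a word $p$ over $[b]$ of length at most $d$. Its *depth* is $|p|$ and its *height* is $d-|p|$. The players alternately append a letter. Each word of length $d$ has a payoff in $\{0,\dots,2^q-1\}$, which the first player maximizes and the second minimizes. We write $V(p)$ for the minimax value, always from the first player's perspective. The *canonical move* is the smallest optimal move.

A *formula game* is specified by Boolean formulas, of total size $s\ge q$, that compute the payoff bits from the binary encoding of the moves. The formulas may also account for illegal moves and early termination. The notation $\tilde O$ hides factors polynomial in $b$, $d$ and $s$.

For a leaf $p$ and a threshold $t\in\{0,\dots,2^q\}$, let $\varphi(p,t)$ be 1 if the payoff is at least $t$, and 0 otherwise. The bit $[V(p)\ge t]$ at any position is then the value of an alternating AND/OR tree with leaves $\varphi(pu,t)$.

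Arithmetic circuits have binary gates $+,-,\times$ and constants $0,1$. Degree means formal degree: inputs have degree 1, sums take the maximum, and products add. The predicate $\varphi$ has a formula of size $s^{O(1)}$, which can be balanced to logarithmic depth (Spira 1971). Replacing its gates by polynomials gives an arithmetic circuit $\Phi$ over $\mathbb Z$, of size and degree $s^{O(1)}$, that equals $\varphi$ on Boolean inputs.

### 2.2 Books and Solution Artifacts

An *orientation* designates one player as the optimal agent. A *book of depth $k$*, where $0\le k\le d$, lists values and moves as follows. For each orientation, its entries include all positions of depth at most $k$ reached when the optimal agent follows the listed moves and the opponent moves freely. There are no other entries. Every entry has a listed value. It also has a listed move if its depth is below $k$ and the optimal agent is to move.

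A book is *correct* if its values equal $V$ and its moves are canonical. It has at most $2b^{\lceil j/2\rceil}$ entries at depth $j$. A correct book of depth 0 is just the initial value. A correct book of depth $d$ is a semi-strong solution artifact in the sense of Takizawa (2026).

### 2.3 Proof Certificates and Verifiers

**Definition (Certificate system).** A randomized verifier receives a game, a book and a string called the *certificate*. If the book is correct, some certificate must be accepted with probability 1. If it is incorrect, every certificate must be accepted with probability at most $1/3$.

This is a Merlin–Arthur proof. The certificate is written once, before any coins are tossed, and each reader can lower the error by repeating the check.

**Definition (Linear verifier).** A *linear verifier* accesses the game only through adaptive queries of the following kind. It chooses a finite abelian group $G$ and elements $c_{p,t}\in G$, and receives
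$$\sum_{p,t}\varphi(p,t)\,c_{p,t}$$
at a cost of $\lceil\log_2|G|\rceil$. Its *query cost* is the worst-case total cost. Its other computation is unrestricted.

Reading a leaf is a linear query. So is evaluating the multilinear extension of $\varphi$ over a finite ring. This model thus captures the use of arithmetization as a black box, in the spirit of Aaronson and Wigderson (2009). In it the payoff table is arbitrary, and $q$ replaces $s$ in the notation $\tilde O$.

**Remark on leaf queries.** Coins alone do not remove the square root. Suppose the payoff is 1 exactly on the leaves of one first-player strategy. Changing any one of these $b^{\lfloor d/2\rfloor}$ leaves changes the value. A verifier that only reads individual leaves must therefore read each of them with probability at least $2/3$.

## 3 Methods

### 3.1 Relationship to Existing Results

The closest work is that of Williams (2016). He gives one-message proofs for evaluating a low-degree arithmetic circuit at many points, related to a communication protocol of Aaronson and Wigderson (2009). For quantified Boolean formulas on $n$ variables, he arithmetizes a suffix of the quantifiers and obtains time $2^{2n/3+o(n)}$, with a proof that depends on the verifier's earlier coins. Akmal et al. (2023) obtain time about $2^{4n/5}$ with a single message. These results allow arbitrary quantifier patterns. For alternating games they are slower than checking a strategy of size $2^{n/2}$.

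A recent preprint (arXiv:2612.30022) improves the one-message bound and extends it to circuits, using a protocol for general time- and space-bounded computations. Applying such a protocol to a game-tree search would not give our bounds, even if it saved a full square root. Optimal zero-error randomized search costs $\Theta(\mu^d)$ in the worst case, where
$$\mu=\frac{b-1+\sqrt{b^2+14b+1}}{4}>\max\{b^{3/4},\,b/2\}$$
(Saks and Wigderson 1986). The exponent of $\mu^{d/2}$ therefore exceeds $3/8$ and tends to $1/2$.

Polynomial-time verification is possible with many rounds of interaction (Shamir 1992), or with soundness only against bounded provers in the random-oracle model (Micali 2000). We use neither relaxation.

### 3.2 Checking Many Parity Constraints

Our first tool is a variant of Williams's protocol. We combine it with modulus amplification (Toda 1991; Beigel and Tarui 1994), so that violations of constraints modulo 2 cannot cancel.

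**Lemma 1 (Batch checking).** *Let $F$ be an arithmetic circuit over $\mathbb Z$ with $n$ inputs, size $S\ge n$, at most $S$ outputs, and degree at most $D$. Let $x_1,\dots,x_K\in\{0,1\}^n$ and $1\le H\le K$. Up to factors polynomial in $\log(2KSD)$, the statement*

> *every output of $F$ is even at every $x_i$*

*has a certificate of length $HD$, checked in time $Kn+HD+\lceil K/H\rceil S$ and computable in time $KDS$. True statements are accepted with probability 1, and false ones with probability at most $1/3$. The verifier evaluates $F$ at $\lceil K/H\rceil$ points over a finite ring whose elements have polylogarithmic length.*

*Proof sketch; full proof in Appendix A.1.* Modulo a large power of 2, the number of odd outputs is a polynomial of degree about $D$ in the input. Arrange the points in $H$ rows and interpolate each column by a curve. The certificate is the sum of this counting polynomial along all the curves. The verifier checks that it gives a total count of zero, and tests it at one random argument. ∎

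### 3.3 Low-Degree Guesses for All Node Values

The exact polynomial for a tree of height $\ell$ has degree $b^\ell$. We replace it by polynomials of much lower degree that are right on the inputs at hand. Put
$$\Delta=\min\{\sqrt b,\ 64\ln(16b)+4\}.$$

The logarithmic degree per level comes from the random subset sums of Razborov (1987), with error reduction at each level as in Rossman and Srinivasan (2019). We also need one circuit of nearly linear size that serves all nodes. For this we use redundant bundles of wires, following von Neumann (1956).

**Lemma 2 (Guessing circuits).** *Consider an alternating AND/OR tree of fan-in $b$ and height $\ell$. Let $K\ge1$, and let $m$ be the least odd integer at least $128b^2\ln(4Kb^\ell)$. There is a family of arithmetic circuits over $\mathbb F_2$, indexed by seeds of $m^{O(1)}$ bits, with the following properties.*

1. *Each circuit takes the leaf bits as inputs and has an output $g_u$ for every node $u$. At a leaf, $g_u$ is the input bit.*
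2. *Each circuit has degree at most $m\Delta^\ell$. It has size $b^\ell m^{O(1)}$ and can be built from its seed within such a time bound.*
3. *For any $K$ leaf assignments, a random seed makes every $g_u$ equal to the value of $u$ on all $K$ assignments with probability at least $3/4$.*

*Proof.* We give the construction with logarithmic degree per level. The construction with degree $\sqrt b$ per level is in Appendix A.2.

Each node $u$ carries a bundle $y_u\in\mathbb F_2^m$. For a fixed leaf assignment, call the bundle *good* if at most $m/(8b)$ of its coordinates differ from the value of $u$. A leaf repeats its input $m$ times.

Consider an OR node with children $1,\dots,b$. A *trial* draws a uniform coordinate $c\in[m]$ and independent uniform subsets $I,J\subseteq[b]$, and outputs
$$1-\Bigl(1-\sum_{i\in I}y_{i,c}\Bigr)\Bigl(1-\sum_{i\in J}y_{i,c}\Bigr).$$
At an AND node, complement the inputs and the output. Suppose all children are good. Then coordinate $c$ is correct in all of them with probability at least $7/8$, and in that event the trial errs with probability at most $1/4$. A trial therefore errs with probability at most $3/8$.

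Let $r$ be the least odd integer at least $32\ln(16b)$. Each coordinate of $y_u$ is the majority of its own $r$ independent trials. By Hoeffding's inequality, it errs with probability at most $e^{-r/32}\le1/(16b)$. Given the children's bundles, the $m$ coordinates are independent. A second application shows that $y_u$ fails to be good with probability at most
$$\exp\bigl(-m/(128b^2)\bigr)\le\frac1{4Kb^\ell}.$$

All nodes of one height use the same random choices, and different heights use independent choices. These choices form the seed. There are fewer than $b^\ell$ internal nodes, so with probability at least $3/4$ all bundles are good on all $K$ assignments. At an internal node, let $g_u$ be the majority of the coordinates of $y_u$.

The majority of $r$ bits $w_i$ is the sum of the coefficients of $X^e$, for $e>r/2$, in $\prod_i(1-w_i+w_iX)$. It thus has a circuit of size $O(r^2)$ and degree $r$. Each level multiplies the degree by at most $2r<64\ln(16b)+4$, and the final majority multiplies it by $m$. Each node uses $m^{O(1)}$ gates. ∎

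### 3.4 Checking Many Endgames at Once

A dishonest prover could choose a seed whose guesses are wrong. The verifier therefore checks that the guesses obey the minimax rule at every node. This costs a single further factor $b$ in the degree, regardless of the height.

A *claim* is a triple $(p,t,\beta)$ asserting that $[V(p)\ge t]=\beta$. Its depth and height are those of $p$.

**Proposition 3 (Endgame certificates).** *In a formula game, let $K=\tilde O(b^d)$ claims of height $\ell$ be given, and let $1\le H\le K$. Their conjunction has a certificate of length $\tilde O(H\Delta^\ell)$, checked in time*
$$\tilde O\bigl(K+H\Delta^\ell+\lceil K/H\rceil b^\ell\bigr).$$
*For an arbitrary payoff table, there is a linear verifier with this certificate length and query cost $\tilde O(\lceil K/H\rceil b^\ell)$.*

*Proof.* The certificate begins with a seed for Lemma 2. The verifier builds a circuit $F$ whose inputs are the bits of $(p,t,\beta)$. It feeds the leaves $\Phi(pu,t)$, for $u\in[b]^\ell$, into the guessing circuit, now read over $\mathbb Z$. The outputs of $F$ are $g_{\rm root}-\beta$ and, for each internal node $u$,
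$$g_u-\prod_{i=1}^b g_{ui}\quad\text{at an AND node},\qquad g_u-1+\prod_{i=1}^b(1-g_{ui})\quad\text{at an OR node}.$$
This circuit has size $\tilde O(b^\ell)$ and degree $\tilde O(\Delta^\ell)$. The rest of the certificate shows, by Lemma 1, that all outputs are even on all $K$ claims.

If the claims are true, Lemma 2 supplies a seed for which this statement holds. Conversely, suppose it holds for some seed. The leaf outputs are correct by construction. By induction on height, every $g_u$ is congruent modulo 2 to the value of $u$. The output $g_{\rm root}-\beta$ then shows that each claim is true.

The verifier uses the game only to evaluate $\Phi$, which it does $\lceil K/H\rceil b^\ell$ times. For a linear verifier, replace $\Phi$ by the multilinear extension of $\varphi$, setting $\varphi=0$ on invalid encodings. Its degree is at most the number of input bits, and each evaluation is one linear query of cost $\tilde O(1)$. ∎

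### 3.5 Certifying a Book

**Theorem 4 (Certificate trade-off).** *Let $0\le k,\ell\le d$. Books of depth $k$ in formula games have a certificate system with*
$$\text{length }\ \tilde O\bigl(b^{(d-\ell)/2}+\Delta^\ell\bigr)\qquad\text{and checking time }\ \tilde O\bigl(b^{k/2}+b^{(d-\ell)/2}+(b\Delta)^\ell\bigr).$$
*For arbitrary payoff tables, there is a linear verifier with this certificate length and query cost $\tilde O((b\Delta)^\ell)$.*

*Proof.* The verifier proceeds in three steps.

*Step 1: turn the book into claims.* Check that the book has the required entries. For an entry $p$ with listed value $w$, form the claims $(p,w,1)$ and $(p,w+1,0)$. If move $i$ is listed at $p$, check that the entry $pi$ also has listed value $w$. For each $i'<i$, form the claim $(pi',w,0)$ if the first player is to move at $p$, and $(pi',w+1,1)$ otherwise. These claims say that the earlier moves are strictly worse.

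The book is correct exactly when the checks pass and all claims hold. There are $\tilde O(b^{j/2})$ claims at each depth $j\le k$.

*Step 2: push shallow claims down to height $\ell$.* Consider a claim of height greater than $\ell$. If it asserts 1 at an OR node or 0 at an AND node, the certificate names one child, and the claim passes to that child. Otherwise it passes to all $b$ children. A true claim can be replaced in this way by true claims. A false claim always leaves a false one.

The two cases alternate along a path. A claim at depth $j$ thus produces at most $b^{\lceil(j'-j)/2\rceil}$ claims at depth $j'$. Summing over $j$, there are $\tilde O(b^{j'/2})$ claims at each depth $j'\le d-\ell$. The named moves take $\tilde O(b^{(d-\ell)/2})$ bits.

*Step 3: check each remaining height as one batch.* Let $K_e$ be the number of claims of height $e\le\ell$. Then
$$K_e=\tilde O(b^{(d-e)/2}),\qquad \sum_eK_e=\tilde O\bigl(b^{k/2}+b^{(d-\ell)/2}\bigr).$$
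Whenever $K_e>0$, apply Proposition 3 with
$$H_e=\bigl\lceil K_e\,b^e/(b\Delta)^\ell\bigr\rceil .$$
We have $1\le H_e\le K_e$ and $\lceil K_e/H_e\rceil b^e\le2(b\Delta)^\ell$. Moreover,
$$H_e\Delta^e\le\Delta^\ell+K_e(b\Delta)^{e-\ell}=\tilde O\bigl(\Delta^\ell+b^{(d-\ell)/2}\bigr).$$
Summing over $e$ gives the stated bounds. If the book is incorrect and passes the checks of Step 1, some batch contains a false claim. That batch is rejected with probability at least $2/3$. ∎

Write $\theta=\log_b\Delta$. Then $\theta\le1/2$ for every $b$, and $\theta=O(\log\log b/\log b)$ as $b\to\infty$. Set
$$\alpha=\frac{1+\theta}{3+2\theta}\le\min\Bigl\{\frac38,\ \frac13+\frac\theta9\Bigr\},\qquad \gamma=\frac{1+2\theta}{4+4\theta}\le\min\Bigl\{\frac13,\ \frac14+\frac\theta4\Bigr\}.$$

**Corollary 5 (Values and semi-strong artifacts).** *In a formula game:*

1. *A correct book of depth $k$ has a certificate of length $\tilde O(b^{\alpha d})$, checked in time $\tilde O(b^{k/2}+b^{\alpha d})$. In particular, the initial value can be checked in time $\tilde O(b^{\alpha d})$.*
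2. *A semi-strong solution artifact has a certificate of length $\tilde O(b^{\gamma d})$, checked in time $\tilde O(b^{d/2})$.*

*Proof.* In Theorem 4, take $\ell=\lfloor d/(3+2\theta)\rfloor$ for the first part and $\ell=\lfloor d/(2+2\theta)\rfloor$ for the second. ∎

## 4 Optimality Results

We now prove the lower bound for linear verifiers. Klauck's (2003) bound for set disjointness already yields the exponent $1/4$ for the initial value, using games in which one player's moves are essentially irrelevant. To reach $1/3$ we need the choices of both players.

We use the hard distributions of Saks and Wigderson (1986). The induction in Section 4.1 adapts the Hellinger-distance method of Bar-Yossef et al. (2004). Jayram et al. (2009) and Leonardos and Saks (2010) applied that method to AND/OR trees without certificates. Göös and Jayram (2016) proved a related bound on conical juntas for the binary tree. Bun et al. (2026) study quantum batch verification by a different method, approximate degree.

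### 4.1 An Inequality for One Endgame

Label the leaves of a $b$-ary tree by W or L, meaning a win or a loss for the player to move. An internal node is W exactly when some child is L. A labeling is *winning* or *losing* according to its root. A *subcube* $C$ is the set of labelings obtained by fixing some leaves, and $|C|$ is the number of leaves fixed. For a signed measure, $\|\cdot\|$ denotes the sum of the absolute values of its point masses.

We define distributions $\omega_\ell$ on winning labelings and $\lambda_\ell$ on losing labelings of height $\ell$. At height 0 they are the two point masses. For $\ell\ge1$ and $A\subseteq[b]$, let $\pi_A$ label the children independently, using $\lambda_{\ell-1}$ for children in $A$ and $\omega_{\ell-1}$ for the others. Abbreviating $\pi_{\{i\}}$ to $\pi_i$, and similarly for pairs, set
$$\lambda_\ell=\pi_\varnothing,\qquad \omega_\ell=\operatorname{avg}_i\pi_i,\qquad \eta=\frac{10}{b-1}.$$

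**Lemma 6 (One endgame).** *For every $\ell\ge1$ there is a signed measure $\Psi$, supported on winning labelings, with total mass $3/4$ and $\|\Psi\|\le10^\ell$, such that every subcube $C$ satisfies*
$$\Psi(C)\le\lambda_\ell(C)+\eta^\ell\,|C|\,\omega_\ell(C).$$

*Proof.* We first construct, for every $\ell\ge0$, a signed measure $\Gamma_\ell$ of total mass 0 with $\|\Gamma_\ell\|\le3\cdot10^\ell-1$ and
$$\Bigl(\sqrt{\omega_\ell(C)}-\sqrt{\lambda_\ell(C)}\Bigr)^2\le2\eta^\ell|C|\,\omega_\ell(C)+\Gamma_\ell(C)\quad\text{for all }C.\tag{1}$$
For $\ell=0$, give L mass 1 and W mass $-1$. All three subcubes then satisfy (1) with equality.

Let $\ell\ge1$, and factor $C=C_1\times\dots\times C_b$ over the children. Write $r_A=\sqrt{\pi_A(C)}$. Averages over $i\ne j$ range over ordered pairs. Put
$$U=\operatorname{avg}_{i\ne j}(r_i-r_{ij})^2 .$$

Let $\Gamma^{ij}$ be the product of $\lambda_{\ell-1}$ on child $i$, $\Gamma_{\ell-1}$ on child $j$, and $\omega_{\ell-1}$ on the other children. The measures $\pi_i$ and $\pi_{ij}$ differ only on child $j$. Apply (1) to $C_j$ and multiply by the common factors from the other children. This gives
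$$(r_i-r_{ij})^2\le2\eta^{\ell-1}|C_j|\,\pi_i(C)+\Gamma^{ij}(C).$$
Let $\Gamma'=\operatorname{avg}_{i\ne j}\Gamma^{ij}$. It has total mass 0 and norm at most $\|\Gamma_{\ell-1}\|$. It is supported on winning labelings, because child $i$ is L under $\Gamma^{ij}$. Averaging, and using $\sum_{j\ne i}|C_j|\le|C|$, we obtain
$$U\le\tfrac15\eta^\ell|C|\,\omega_\ell(C)+\Gamma'(C).\tag{2}$$

Since $C$ and the measures $\pi_A$ are products, $r_ir_j=r_\varnothing r_{ij}$. Also $(r_i-r_j)^2\le2(r_i-r_{ij})^2+2(r_j-r_{ij})^2$. Together these give
$$2\omega_\ell(C)-2\operatorname{avg}_{i\ne j}r_\varnothing r_{ij}=\operatorname{avg}_{i\ne j}(r_i-r_j)^2\le4U.\tag{3}$$
The signed measure $E=\operatorname{avg}_{i\ne j}(\pi_\varnothing+\pi_{ij}-\pi_i-\pi_j)$ has total mass 0 and norm at most 4. The same product identity shows that
$$\operatorname{avg}_{i\ne j}(r_\varnothing-r_{ij})^2=\operatorname{avg}_{i\ne j}(r_i-r_j)^2+E(C)\le4U+E(C).$$
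Because $\operatorname{avg}_ir_i\le\sqrt{\omega_\ell(C)}$, the left side of (1) is at most
$$\operatorname{avg}_i(r_i-r_\varnothing)^2\le2U+2\operatorname{avg}_{i\ne j}(r_\varnothing-r_{ij})^2\le10U+2E(C).$$
By (2), inequality (1) holds with $\Gamma_\ell=10\Gamma'+2E$. This measure has norm at most $10(3\cdot10^{\ell-1}-1)+8$, which completes the induction.

Finally, let $\omega'=\operatorname{avg}_{i\ne j}\pi_{ij}$. From (3) and $r_\varnothing r_{ij}\le r_\varnothing^2+r_{ij}^2/4$,
$$\omega_\ell(C)\le2U+\lambda_\ell(C)+\tfrac14\omega'(C).$$
By (2), the measure $\Psi=\omega_\ell-\frac14\omega'-2\Gamma'$ satisfies the required inequality. It is supported on winning labelings and has total mass $3/4$. Its norm is at most $\frac54+2(3\cdot10^{\ell-1}-1)\le10^\ell$. ∎

### 4.2 Many Endgames and a Short Certificate

A *conical $T$-junta* is a nonnegative linear combination of indicators of subcubes with $|C|\le T$. In the next lemma, the bound $2^a$ will come from the number of possible certificates.

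**Lemma 7 (Many endgames).** *Let $F$ be a conical $T$-junta on the labelings of $K$ disjoint trees of height $\ell\ge1$, and let $a\ge1$. Suppose that $1\le F\le2^a$ when all trees are winning, and that $F\le1/4$ when exactly one is losing. If $K\ge128\cdot100^\ell a$, then $T\ge K/(8\eta^\ell)$.*

*Proof.* Take $\Psi$ from Lemma 6, and let $\rho=\frac12(\omega_\ell+|\Psi|/\|\Psi\|)$. This is a distribution on winning labelings, with $\omega_\ell\le2\rho$ and $|\Psi|\le2\cdot10^\ell\rho$ pointwise. Put $Z=\mathbb E_{\rho^K}F\ge1$. For any labeling $z$, let $F_i(z)$ be the expectation of $F/Z$ when tree $i$ is labeled $z$ and the other trees are drawn independently from $\rho$.

The distribution $(F/Z)\rho^K$ has density at most $2^a$ with respect to $\rho^K$. Its relative entropy is therefore at most $a\ln2$. Since $\rho^K$ is a product, the relative entropies of its marginals $F_i\rho$ with respect to $\rho$ sum to at most $a\ln2$. Pinsker's inequality and concavity give
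$$\operatorname{avg}_i\mathbb E_\rho|F_i-1|\le\sqrt{2a/K}\le\frac1{8\cdot10^\ell}.$$
As $\Psi$ has total mass $3/4$, it follows that
$$\sum_i\int F_i\,d\Psi\ge K\Bigl(\frac34-\frac14\Bigr)=\frac K2 .$$

For an upper bound, write $F=\sum_Cw_C\mathbf 1_C$, and factor each subcube over the trees as $C_1\times\dots\times C_K$. Lemma 6 gives
$$\int F_i\,d\Psi=\frac1Z\sum_Cw_C\,\Psi(C_i)\prod_{j\ne i}\rho(C_j)\le\int F_i\,d\lambda_\ell+\frac{2\eta^\ell}Z\sum_Cw_C\,|C_i|\,\rho^K(C).$$
The first term on the right is at most $1/4$. Now sum over $i$, using $\sum_i|C_i|\le T$ and $\sum_Cw_C\rho^K(C)=Z$. We obtain $K/2\le K/4+2\eta^\ell T$. ∎

### 4.3 The Lower Bound

To pass from linear queries to subcubes, we use the following weak form of the Junta Theorem.

**Theorem 8 (Göös et al. 2016).** *There is an absolute constant $c$ with the following property. Let $n\ge2$ and $m\ge c\log_2n$. Say that $x,y\in(\{0,1\}^m)^n$ encode $z\in\{0,1\}^n$ if $z_u=\langle x_u,y_u\rangle\bmod2$ for all $u$. For a rectangle $X\times Y$, let $A(z)$ be the probability that a uniform encoding of $z$ lies in it. Then for every integer $T\ge1$ there is a conical $T$-junta $J$ such that*
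$$|A(z)-J(z)|\le\tfrac12J(z)+2^{-T}\qquad\text{for all }z.$$

**Theorem 9 (Lower bound for linear verifiers).** *Fix $b\ge2$, let $d$ be sufficiently large, and let $0\le k\le d$. Suppose that a linear verifier certifies books of depth $k$ for all payoff tables with values in $\{0,1\}$, using certificates of $h\ge1$ bits and query cost $v\ge1$. Then*
$$h^2v\ge(b/10^6)^d .$$
*This holds even if correct books need only be accepted with probability $2/3$.*

*Proof.* Let $m=\lceil cd\log_2b\rceil$. The inner product of two $m$-bit strings modulo 2 has an AND/OR formula of depth $O(\log m)$ with literals at the leaves, and so does its negation. By duplicating subformulas, we can express either one as an alternating $b$-ary tree of a fixed depth $e=O(\log m)$, with either gate at the root.

Let $K=b^\kappa$ be the least power of $b$ that is at least $512\cdot100^dh$, and put
$$\ell=d-2-e-2\kappa .$$
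We claim that, for an absolute constant $c'\in(0,1]$,
$$v\ge c'\,b^\ell/20^d.\tag{4}$$
This is trivial if $\ell\le0$, so assume $\ell\ge1$.

*The embedded game.* Take $K$ trees of height $\ell$, with $n=Kb^\ell\le b^d$ leaves in total. Alice holds $x$ and Bob holds $y$, which together encode a labeling $z$ of these leaves. We define a game of depth $d-2$ with the first player to move.

- In the first $2\kappa$ moves, the first player's choices have no effect, and the second player's choices select one of the $K$ trees.
- The next $\ell$ moves select a leaf $u$ of that tree.
- The last $e$ moves evaluate the inner-product formula or its negation, so that the player to move at $u$ wins exactly when $z_u=1$.

The value is 1 exactly when all $K$ trees are winning. Each payoff is a literal, so it is known to Alice or to Bob.

*The book.* If $k=0$, place this game below every position of depth 2, and list the initial value as 1.

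If $k\ge1$, place it below the position $(2,2)$ and give all other leaves payoff 1. Use the book that lists value 1 and move 1 everywhere. Neither orientation reaches $(2,2)$, so this book is correct when the embedded game has value 1. Otherwise the entry $(2)$ has value 0, and the book is incorrect.

In both cases, one fixed book is correct exactly when all $K$ trees are winning.

*From the verifier to a conical junta.* Alice and Bob can answer a linear query by exchanging their partial sums. For each certificate, the verifier thus gives a public-coin protocol with at most $2v$ bits of communication. Repeat it $O(h)$ times and take the majority, so that the error is at most $2^{-h-8}$.

Let $B(x,y)$ be the sum of the resulting acceptance probabilities over all $2^h$ certificates. Then $B\le2^h$ everywhere. Moreover, $B\ge1-2^{-8}$ when the book is correct, and $B\le2^{-8}$ when it is not.

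For fixed coins and a fixed certificate, the accepted inputs form a disjoint union of $2^{O(hv)}$ rectangles. Hence $B$ is a nonnegative combination of rectangle indicators with total weight $2^{O(hv)}$. Apply Theorem 8 to each rectangle, with $T=O(hv)$ large enough that the weighted additive errors total at most $2^{-8}$. We obtain a conical $T$-junta $J$ with
$$|\bar B(z)-J(z)|\le\tfrac12J(z)+2^{-8},$$
where $\bar B(z)$ is the average of $B$ over the encodings of $z$.

The function $F=2J$ satisfies $1\le F\le2^{h+3}$ when all trees are winning, and $F\le1/32$ otherwise. Since $K\ge128\cdot100^\ell(h+3)$, Lemma 7 gives
$$T\ge\frac K8\Bigl(\frac{b-1}{10}\Bigr)^\ell\ge h\,(b/20)^\ell .$$
As $T=O(hv)$, this proves (4).

*Conclusion.* We have $b^\ell=b^{d-2-e}/K^2$ and $K\le512\,b\cdot100^dh$. Substituting into (4) gives
$$h^2v\ge\frac{c'\,b^{d-e-4}}{512^2\,(2\cdot10^5)^d}.$$
For fixed $b$, the factor $b^{e+4}$ is polynomial in $d$. The right side is therefore at least $(b/10^6)^d$ for large $d$. ∎

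For every $\ell$, Theorem 4 gives $h^2v=\tilde O(b^d\Delta^{3\ell})$. It thus matches Theorem 9 along the whole trade-off, up to a factor $(\log b)^{O(d)}$ for large $b$. The two cases of Corollary 5 give the following.

**Corollary 10 (Cube-root and fourth-root laws).** *Fix $b$, let $d$ be sufficiently large, and consider linear verifiers for payoffs in $\{0,1\}$.*

1. *For the initial value, the least possible $h+v$ lies between $b^{d/3}100^{-d}$ and $\tilde O(b^{d/3}\Delta^{d/9})$.*
2. *For a semi-strong artifact checked with query cost $\tilde O(b^{d/2})$, the least possible $h$ lies between $b^{d/4}1000^{-d}d^{-O(1)}$ and $\tilde O(b^{d/4}\Delta^{d/4})$.*

*Since $\Delta=O(\log b)$, the optimal exponents tend to $1/3$ and $1/4$ as $b\to\infty$.*

## 5 Discussion

**Construction Cost.** These certificates make a solution cheaper to check, and the game must still be solved first. Suppose that the book and the moves named in Step 2 are known. By Lemmas 1 and 2, the batch of height $e$ then takes expected time $\tilde O(K_e(b\Delta)^e)$ to prepare. For Corollary 5(1) the total is $\tilde O(b^{2\alpha d})\le\tilde O(b^{3d/4})$. For fixed $b$, this is exponentially below the worst-case search cost $\mu^d$ of Section 3.1.

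**Scope of the Upper Bound.** The construction needs small formulas for the payoff of a completed move list. We do not establish this property for Othello. The bounds also make no use of transpositions, so a game with few distinct positions may have a smaller conventional certificate. We have not implemented the method, and its polynomial factors are large.

**Scope of the Lower Bound.** Theorem 9 does not apply to verifiers that exploit the payoff formulas in other ways. A superpolynomial lower bound for all verifiers of formula games would separate MA from PSPACE. The constants are not optimized. Theorem 9 becomes informative, and $\Delta$ falls below $\sqrt b$, only for $b$ beyond about $10^6$. The exact exponent for a fixed small $b$ remains open.

## 6 Conclusions

For uniform game trees with small payoff formulas, the size of a strategy does not limit the size of a proof. A randomized verifier can check the initial value in time $\tilde O(b^{3d/8})$ at every branching factor, and the exponent tends to $1/3$ for wide trees. A semi-strong artifact can be checked in essentially the time needed to read it, from a certificate exponentially smaller than the artifact. For linear verifiers on wide trees, these are two points on an optimal trade-off, $h^2v\approx b^d$.

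## A Detailed Proofs for Section 3

### A.1 Detailed Proof of Lemma 1

Put $M=\lceil K/H\rceil$. Repeating points if necessary, arrange the inputs as $x_{ij}$ with $i\in[H]$ and $j\in[M]$. There are $HM\le2K$ of them.

*Counting violations.* Let $a$ be the least power of 2 with $2^a>2KS$. The polynomial $3y^2-2y^3$ satisfies
$$1-(3y^2-2y^3)=(1-y)^2(1+2y).$$
It therefore maps an integer congruent to 0 or 1 modulo $2^e$ to an integer with the same residue modulo $2^{2e}$. Its $(\log_2a)$-fold iterate $A$ has degree at most $a^2$, and
$$A(y)\equiv(y\bmod2)\pmod{2^a}\qquad\text{for every integer }y.$$
Let $P=\sum_oA(F_o)$, where $F_o$ ranges over the outputs of $F$. The total number of odd outputs is less than $2^a$. The statement to be proved is thus equivalent to
$$\sum_{i,j}P(x_{ij})\equiv0\pmod{2^a}.\tag{5}$$

*The ring.* Let $r$ be the least integer with $2^r\ge3a^2DH$. The certificate includes a monic polynomial $f$ of degree $r$, with coefficients in $\{0,1\}$, that is irreducible modulo 2. The verifier tests this deterministically in time $r^{O(1)}$. Put
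$$\mathcal R=(\mathbb Z/2^a\mathbb Z)[X]/(f).$$
Let $\mathcal T\subseteq\mathcal R$ consist of the $2^r$ polynomials of degree less than $r$ with coefficients in $\{0,1\}$.

The element 2 is nilpotent and $\mathcal R/2\mathcal R$ is a field, so the difference of two distinct elements of $\mathcal T$ is a unit. Interpolation at points of $\mathcal T$ is therefore possible. Dividing out roots one at a time also shows that a nonzero polynomial of degree $e$ over $\mathcal R$ has at most $e$ roots in $\mathcal T$.

*The certificate.* Fix distinct $\tau_1,\dots,\tau_H\in\mathcal T$. For each $j$, let $\xi_j(Y)$ be the vector of polynomials of degree less than $H$ with $\xi_j(\tau_i)=x_{ij}$ for all $i$. Define
$$Q(Y)=\sum_{j=1}^MP(\xi_j(Y)).$$
Its degree is at most $a^2DH$. The certificate lists the coefficients of a polynomial $Q^*$ with this degree bound. The verifier checks that $\sum_iQ^*(\tau_i)=0$. It then draws $\tau$ uniformly from $\mathcal T$, computes $Q(\tau)$ by $M$ evaluations of $F$, and checks that $Q^*(\tau)=Q(\tau)$.

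If (5) holds, then $Q^*=Q$ is always accepted. If (5) fails, any $Q^*$ that passes the first check differs from $Q$. It passes the second check with probability at most $a^2DH/2^r\le1/3$.

*Cost.* Fast multipoint evaluation and interpolation divide only by monic polynomials and by products of differences of the interpolation points. They therefore run in quasilinear time over $\mathcal R$ (von zur Gathen and Gerhard 2013, Chapters 8–10). Suppressing polylogarithmic factors, computing the curves takes time $nHM\le2nK$, evaluating $Q^*$ takes time $DH$, and computing $Q(\tau)$ takes time $MS$. The prover evaluates $Q$ at $a^2DH+1$ points of $\mathcal T$ and interpolates, in time $DHMS\le2KDS$. ∎

### A.2 The Second Construction for Lemma 2

This construction is a form, in characteristic 2, of the sum-and-product arithmetization used by Williams (2016). Complementing all inputs and outputs if necessary, assume that at most $\ell/2$ levels consist of AND nodes.

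Each node receives a vector $y_u\in\mathbb F_2^m$, intended to be nonzero exactly when $u$ has value 1. A leaf with input $z$ receives $(z,0,\dots,0)$. For an internal node with children $1,\dots,b$:

- At an OR node, set $y_u=\sum_iA_iy_i$, where the $A_i$ are independent uniform $m\times m$ matrices.
- At an AND node, set $w_1=y_1$ and $w_i=B_i(w_{i-1}\otimes y_i)$ for $i=2,\dots,b$, where the $B_i$ are independent uniform $m\times m^2$ matrices. Put $y_u=w_b$.

Nodes of one height share their matrices, and different heights use independent matrices. These matrices form the seed. At an internal node, let $g_u=1-\prod_{c=1}^m(1-y_{u,c})$.

A concatenation of vectors is nonzero exactly when some part is nonzero. A tensor product is nonzero exactly when both factors are. All outputs are therefore correct unless one of the random linear maps sends a nonzero argument to zero. Each map is independent of its argument, so each application fails with probability at most $2^{-m}$. There are fewer than $b^\ell$ applications per assignment, and the total failure probability is at most $Kb^\ell2^{-m}\le1/4$.

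OR levels preserve the degree, and AND levels multiply it by $b$. Every $g_u$ thus has degree at most $m\,b^{\ell/2}$. Each node uses $O(bm^3)=m^{O(1)}$ gates. Choosing whichever of the two constructions has the smaller degree bound proves Lemma 2. ∎
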